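# The Shape of Pareto Curves in Multiple-Environment Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a multiple-environment MDP (MEMDP), a strategy trades its success in one environment against its success in the others. We ask whether this trade-off can be smoothly curved. For two environments and a parity objective it cannot: the Pareto curve is straight near almost every point, and its extreme points have Hausdorff dimension less than one. This is sharp, since nine states suffice to produce an arc whose slope is a Cantor function, of any dimension in $(0,1)$. For any number of environments, the value has zero second derivative almost everywhere along every segment of priors. Under a condition on end-components, which holds for instance when all environments have the same supports, facets cover almost all of the Pareto surface.

## 1 Introduction

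*Multiple-environment Markov decision processes* were introduced by Raskin and Sankur [15] to model a controller that observes the state of a system but does not know which of several transition functions governs it. Their motivating example is a medical guideline for two populations of patients who cannot be told apart in advance. Their quantitative problem asks for one strategy that meets a given probability threshold in each environment.

**Pareto curves.** As the threshold for the first environment varies, the best probability for the second traces a concave curve. Its shape matters to a designer. Along a straight piece, an initial coin toss between two fixed strategies serves every threshold. On a strictly concave arc, each threshold needs a strategy of its own.

For an ordinary MDP with two objectives the curve is a polygon [10]. With hidden states it can be a parabola (Example 1). Two constructions of [15] suggest that MEMDPs might behave like the latter: some Pareto-optimal vectors require infinite memory, and the NP-hardness reduction produces polygons inscribed in a hyperbola. *Can the Pareto curve of a MEMDP itself contain an arc of a hyperbola, or any other smooth curved arc?* To our knowledge this has not been asked.

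**Results.** The answer is no. For two environments and a parity objective, almost every threshold lies inside a straight piece, and the remaining thresholds have dimension less than one. Hence the curve has a polygonal $\varepsilon$-approximation with $O(\varepsilon^{-\kappa})$ vertices for some $\kappa<1/2$, while a parabola needs order $\varepsilon^{-1/2}$. The exponents depend on the MEMDP, and a nine-state family shows that neither bound can be improved uniformly. One member of the family has an arc whose slope is the classical Cantor function.

For more environments we prove that the value has no curvature almost everywhere as a function of the prior. We obtain almost-everywhere flatness of the Pareto surface under an assumption on end-components.

The reason is that likelihood updates commute. After $N$ informative steps there are only polynomially many likelihood vectors, and for two environments each of them carries exponentially little curvature.

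**Related Work.** Work on MEMDPs has concentrated on deciding and approximating values. Chatterjee, Doyen, Raskin and Sankur [7] treat any number of environments. Bordais and Raskin [4] study the value as a function of the prior, show that it is Lipschitz, and improve the approximation algorithms. Our Lemma 2 is the recursive step of their algorithm. We know of no earlier restriction on the shape of this function beyond convexity and Lipschitz continuity.

Pareto curves of stopping stochastic games with two reward objectives are polygons [5], whereas payoff sets of MDPs with general payoffs need not be polytopes [12]. Fractal value functions occur in the gambler's problem, as functions of a continuous state [17]. The closest geometric result we know is that the extreme points of a planar self-similar set have dimension zero under an open convex set condition [16]. Our sets are built with Minkowski sums as well as convex hulls, and positive dimensions do occur.

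Our example uses iterates of the tent map, as in Takagi's series and Yarotsky's approximation of the parabola [18]. It simulates subtraction through a common offset, as in [2]. Lemma 15 is a form of McCann's volume estimate for monotone maps [13], proved by a discretisation in the spirit of [6].

## 2 Definitions

*MEMDPs.* A MEMDP is a tuple $M=(S,A,\delta_1,\dots,\delta_k)$ in which each *environment* $M_i=(S,A,\delta_i)$ is a finite MDP, all with the same available actions. A strategy may use memory and randomization. It sees states and actions, but not $i$. We fix a parity objective $\Phi$. This covers reachability and safety once target or unsafe states are made absorbing.

For a state-action pair $e$ and a state $t$, let $\delta(e,t)=(\delta_i(e,t))_{i\le k}$. The pair $e$ is *distinguishing* if the distributions $\delta_i(e)$ are not all equal. An *end-component* of $M_i$ is a nonempty set of pairs that is closed under the edges of $M_i$ and strongly connected by them.

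We use two facts about a single MDP. Parity objectives have pure memoryless optimal strategies [8]. Under any strategy, the pairs played infinitely often almost surely form an end-component [1].

*Achievable vectors.* Let $\mathrm{Ach}(s)$ be the closure of the set of $y\in[0,1]^k$ for which some strategy $\sigma$ has $\mathbb P^\sigma_{M_i,s}[\Phi]\ge y_i$ for all $i$. It is convex, since strategies can be mixed. For an unnormalised prior $\lambda\in[0,\infty)^k$ put
$$V_s(\lambda)=\sup_\sigma\sum_i\lambda_i\,\mathbb P^\sigma_{M_i,s}[\Phi]=\max_{y\in \mathrm{Ach}(s)}\lambda\cdot y .$$
This function is convex, monotone and positively homogeneous. Let $v_i(s)$ be the optimal value in $M_i$ alone. We write $z\circ\lambda$ for the coordinatewise product and $\|\lambda\|=\sum_i\lambda_i$.

*Convex functions.* We write $\partial h(x)$ for the subdifferential of a convex function $h$, and $\partial h(B)=\bigcup_{x\in B}\partial h(x)$. In one variable, $h''$ denotes the second derivative as a measure. Its atom at $x$ is the length of $\partial h(x)$. Lebesgue measure is written $|\cdot|$. Constants in $O(\cdot)$ may depend on $M$.

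## 3 Pareto Curves of MEMDPs

Let $d=k-1$. The *trade-off function* and its dual are
$$g_s(\alpha)=\max\{y_k:(\alpha,y_k)\in\mathrm{Ach}(s)\},\qquad f_s(x)=V_s(x,1)=\max_\alpha\,\big(x\cdot\alpha+g_s(\alpha)\big).$$
The function $g_s$ is concave and nonincreasing on the projection of $\mathrm{Ach}(s)$ to $\mathbb R^d$. For $x\in(0,\infty)^d$, we have $\alpha\in\partial f_s(x)$ exactly when $-x$ is a supergradient of $g_s$ at $\alpha$. In particular, $g_s$ is affine on $\partial f_s(x)$.

An interior point of the domain of $g_s$ is *flat* if $g_s$ is affine near it, and is a *bend* otherwise. For $k=2$, the bends correspond to the extreme points of the curve other than its ends.

An *$\varepsilon$-Pareto set* is a finite $Y\subseteq\mathrm{Ach}(s)$ such that every achievable vector is dominated, up to $\varepsilon$ in each coordinate, by a convex combination of $Y$. By separation, this means that $\max_{y\in Y}\lambda\cdot y\ge V_s(\lambda)-\varepsilon\|\lambda\|$ for all $\lambda\ge0$.

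The following variant of Rabin's binary-expansion automaton [14] shows that observing the state is essential to our results.

**Example 1.** Take states $s,s'$, a target sink $\top$, a losing sink $\bot$, and actions $0,1$. The controller starts in $s$ and cannot tell $s$ from $s'$.

- In $M_1$, both states loop with probability $1/2$. Otherwise action $1$ leads to $\top$ and action $0$ to $\bot$.
- In $M_2$, state $s'$ behaves in the same way with $\top$ and $\bot$ exchanged. From $s$, action $0$ leads to $s,\top$ with probabilities $\frac14,\frac34$, and action $1$ leads to $s,s',\bot$ with probabilities $\frac14,\frac12,\frac14$.

A pure strategy is the binary expansion of some $u\in[0,1]$, and it wins in $M_1$ with probability $u$. If $u=(b+u')/2$ with first digit $b$, then $u^2=b/4+bu'/2+u'^2/4$. So it loses in $M_2$ with probability $u^2$. The trade-off function is $1-\alpha^2$, and no threshold is flat.

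*Results.* For MEMDPs with a parity objective we prove the following.

(A) With two environments, the bends have Hausdorff dimension less than $1$ (Theorem 6). Every arc with Lipschitz slope is straight (Corollary 7).

(B) With two environments, there are $\varepsilon$-Pareto sets of size $O(\varepsilon^{-\kappa})$ for some $\kappa<1/2$ depending on $M$ (Corollary 8).

(C) With two environments and nine states, the bends of an arc can have any dimension in $(0,1)$, and the exponent in (B) can be forced arbitrarily close to $1/2$ (Theorem 10).

(D) With any number of environments, $V_s$ has zero second derivative almost everywhere along every segment (Theorem 11).

(E) With any number of environments, under Assumption 12, almost every threshold vector is flat (Theorem 17).

**Preprocessing.** We first describe $V_s$ by a finite recursion. Let $\pi$ be a pure memoryless strategy started in $s$. Let $q_\pi(s,e)$ be the probability that $e$ is the first distinguishing pair it plays. Let $u_\pi(s)$ be the probability that it plays none and satisfies $\Phi$. Neither number depends on the environment.

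**Lemma 2.** *For all $s$ and $\lambda\geq0$,*
$$V_s(\lambda)=\max_\pi\Big[u_\pi(s)\|\lambda\|+\sum_e q_\pi(s,e)\sum_tV_t\big(\delta(e,t)\circ\lambda\big)\Big].\tag{1}$$

*Proof.* Assume $\|\lambda\|=1$. Until a distinguishing pair is played, the history has the same law in all environments. Since $\Phi$ is prefix-independent, the best continuation after playing $e$ is worth $c_e=\sum_tV_t(\delta(e,t)\circ\lambda)\in[0,1]$. Continuations after different histories can be chosen independently. So $V_s(\lambda)$ is the value of the ordinary MDP in which each distinguishing $e$ leads to a winning sink with probability $c_e$, and to a losing sink otherwise. This MDP has a pure memoryless optimal strategy. ∎

**Lemma 3.** *There are $\rho\in(0,1)$, a polynomial $J_N\geq 2$ and integers $P_N=2^{\mathrm{poly}(N)}$ such that, for every $s$ and $N\ge1$,*
$$V_s(\lambda)=\max_{\tau\le P_N}\Big[\ell_\tau(\lambda)+\sum_{j\le J_N}w_{\tau j}\,V_{t_j}(\zeta_j\circ\lambda)\Big].\tag{2}$$
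*Here the $\ell_\tau$ are linear, $w_{\tau j}\in[0,1]$, $t_j\in S$, and each $\zeta_j\in[0,1]^k$ has geometric mean at most $\rho^N$.*

*Proof.* A *type* of depth $n$ is a pair $(t,z)$, where $t$ is a state and $z$ is a product of $n$ vectors $\delta(e,t')$. The order of the factors is irrelevant. So there are at most $J_n=|S|(n+1)^m$ such types, where $m=|S|^2|A|$.

A *plan* $\tau$ chooses a pure memoryless strategy for every $n<N$ and every type of depth $n$. There are at most $2^{\mathrm{poly}(N)}$ plans. For given $\lambda$, a maximiser in (1) for $V_t(z\circ\lambda)$ can be chosen as a function of $(t,z)$. Applying (1) $N$ times therefore gives
$$V_s(\lambda)=\max_\tau\Big[\ell_\tau(\lambda)+\sum_{(t,z)}w_\tau(t,z)V_t(z\circ\lambda)\Big].$$
Here $w_\tau(t,z)$ sums the products of the factors $q_\pi$ over all edge sequences that produce the type $(t,z)$ at depth $N$. The number $w_\tau(t,z)z_i$ is the probability in $M_i$ that the plan produces this type, so it is at most $1$.

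By the inequality of arithmetic and geometric means, $\sum_t(\prod_i\delta_i(e,t))^{1/k}<1$ for each distinguishing $e$. Let $\rho\in(0,1)$ bound these sums. Induction on $N$ gives $\sum_{(t,z)}w_\tau(t,z)(\prod_iz_i)^{1/k}\le\rho^N$.

For each type with $W=\max_\tau w_\tau(t,z)>0$, put $\zeta=Wz$ and use the weights $w_\tau(t,z)/W$. Homogeneity gives (2), after padding with zero terms and repeated plans. ∎

**Overview.** Section 4 treats two environments, and Section 5 shows that its bounds are sharp. Section 6 deals with any number of environments.

## 4 Two Environments

The branches of a maximum may cross infinitely often, and each crossing creates curvature. The next lemma shows that, outside finitely many points, a common bound on the curvature of the branches also bounds the total curvature of the maximum.

**Lemma 4.** *Let $h=\max(h_1,\dots,h_P)$ on an open interval $I\subseteq(0,\infty)$, where the $h_\tau$ are convex and $h_\tau''\le\omega$ for one measure $\omega$. Let $\psi(x)=1$ or $\psi(x)=\sqrt x$. Then some set $Z$ of fewer than $P$ points satisfies*
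$$\int_{I\setminus Z}\psi\,dh''\le\int_I\psi\,d\omega .$$

*Proof.* Let $C_\tau=\{x\in I:h_\tau(x)=h(x)\}$. Take $a<b$ in $C_\tau$. The function $\varphi=h-h_\tau$ is nonnegative and vanishes at $a$ and $b$, so $\varphi'(a+)\ge0\ge\varphi'(b-)$. Integrating by parts twice and using the concavity of $\psi$,
$$\int_{(a,b)}\psi\,d\varphi''=\psi(b)\varphi'(b-)-\psi(a)\varphi'(a+)+\int_a^b\varphi\,\psi''\,dx\le0 .$$
Hence $\int_{(a,b)}\psi\,dh''\le\int_{(a,b)}\psi\,d\omega$.

Put $a_0=\inf I$. Given $a_n<\sup I$, choose $\tau$ such that $C_\tau$ accumulates at $a_n$ from the right, and put $a_{n+1}=\sup C_\tau$. No index is chosen twice, so $\sup I$ is reached within $P$ steps. Each $(a_n,a_{n+1})$ is an increasing union of intervals with both ends in one $C_\tau$, so the inequality holds on it. Let $Z$ consist of the $a_n$ that lie in $I$. ∎

Now let $k=2$, and define the measure $\nu_s(dx)=\sqrt x\,f_s''(dx)$ on $(0,\infty)$. The functions $f_s'$ and $f_s-xf_s'$ are the coordinates of an achievable vector, so they take values in $[0,1]$. Thus $\int df_s''\le1$ and $\int x\,df_s''\le1$. By Cauchy–Schwarz, $\nu_s$ has mass at most $1$.

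**Lemma 5.** *There is an integer $Q\ge2$ such that, for all $s$ and $l\ge0$, the mass of $\nu_s$ outside some set of fewer than $Q^l$ points is at most $2^{-l}$.*

*Proof.* Fix $N$ with $J_N\rho^N\le1/2$, and let $Q=J_NP_N$. The case $l=0$ holds. Suppose the claim holds for $l$, with a set $Z_t$ for each state $t$.

Consider a term $H(x)=V_t(\zeta_1x,\zeta_2)$ of (2). If $\zeta_1\zeta_2=0$, it is affine. Otherwise $H(x)=\zeta_2f_t(\zeta_1x/\zeta_2)$, and a change of variables gives, for Borel $B$,
$$\int_B\sqrt x\,dH''=\sqrt{\zeta_1\zeta_2}\;\nu_t\big((\zeta_1/\zeta_2)B\big).$$
So this weighted mass is at most $\rho^N2^{-l}$ outside $(\zeta_2/\zeta_1)Z_t$.

Let $\omega$ be the sum of the measures $H''$ over all terms. Removing the rescaled sets $Z_t$ leaves at most $J_NQ^l$ open intervals, on which $\int\sqrt x\,d\omega\le2^{-l-1}$ in total. Every branch of (2) has second derivative at most $\omega$. Apply Lemma 4 on each interval. This leaves at most $Q^{l+1}$ intervals, of total $\nu_s$-mass at most $2^{-l-1}$. ∎

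Let $\alpha_0$ be the largest threshold with $g_s(\alpha_0)=v_2(s)$. The function $g_s$ is constant on $[0,\alpha_0]$ and decreasing on $[\alpha_0,v_1(s)]$.

**Theorem 6.** *For every two-environment MEMDP with a parity objective, there are $\theta<1$ and $\beta>0$ such that the following hold at every state $s$.*

1. *The bends of $g_s$ have Hausdorff dimension at most $\theta$. In particular, almost every threshold is flat.*
2. *For each compact interval $K\subset(\alpha_0,v_1(s))$ and each $n\geq1$, there are at most $n$ intervals on which $g_s$ is affine and which cover $K$ up to measure $O(n^{-\beta})$. The constant may depend on $K$.*

*Proof.* Put $\beta=1/\log_2Q$ and $\theta=\log Q/\log(2Q)$. The slopes of $g_s$ on $K$ are bounded and bounded away from zero. So $K\subseteq\partial f_s(X)$ for some $X=[1/L,L]$.

Take the set $Z$ of Lemma 5. Then $K$ is covered by two families of intervals. The first consists of the $\partial f_s(z)$ with $z\in Z$, and $g_s$ is affine on each of them. The second consists of the $\partial f_s(I\cap X)$, for the at most $Q^l$ components $I$ of $(0,\infty)\setminus Z$. Its total length is $f_s''(X\setminus Z)\le\sqrt L\,2^{-l}$. This proves (2), by taking $Q^l\le n<Q^{l+1}$.

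The bends in $K$ lie in the second family or at endpoints of the first. So they are covered by at most $3Q^l$ intervals of total length at most $\sqrt L\,2^{-l}$. By Hölder's inequality, the $\theta$-th powers of these lengths sum to at most $(3Q^l)^{1-\theta}(\sqrt L\,2^{-l})^\theta$. This is independent of $l$, so the bends in $K$ have dimension at most $\theta$. Countably many $K$ cover all bends except possibly $\alpha_0$. ∎

**Corollary 7.** *Let $k=2$. If $g_s'$ exists on an open interval and is Hölder there with exponent $\theta'>\theta$, then $g_s$ is affine there. In particular, every $C^2$ arc is straight, and a semialgebraic Pareto curve is a polygon.*

*Proof.* The derivative takes countably many values at flat points. It maps the bends to a set of dimension at most $\theta/\theta'<1$. Its range is thus an interval of measure zero, that is, a point. Semialgebraic functions are piecewise $C^2$. ∎

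A general planar convex set can be approximated within $\varepsilon$ using $O(\varepsilon^{-1/2})$ points [9]. Pareto curves of MEMDPs need polynomially fewer.

**Corollary 8.** *Let $k=2$. There are $\varepsilon$-Pareto sets of size $O\big((\varepsilon^{-1}\log\varepsilon^{-1})^{1/(2+\beta)}\big)$.*

*Proof.* Let $n=Q^l\geq\log(1/\varepsilon)$, and start with the set of Lemma 5. Add at most $n$ points so that each complementary interval has $\nu_s$-mass at most $n^{-1-\beta}$. Add also a geometric progression of $n+1$ points from $\varepsilon$ to $1/\varepsilon$. For each of these $O(n)$ points $x$, put into $Y$ the vectors $(\alpha,g_s(\alpha))$ for both ends $\alpha$ of $\partial f_s(x)$.

Let $x$ lie in a complementary interval $(a,b)\subset[\varepsilon,1/\varepsilon]$. The right tangent to $f_s$ at $a$ errs at $x$ by at most
$$(b-a)f_s''((a,b))\le\Big(\frac ba-1\Big)\sqrt a\;\nu_s((a,b))=(1+x)\cdot O\big(n^{-2-\beta}\log\varepsilon^{-1}\big).$$
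For $x<\varepsilon$, a vector optimal at $\varepsilon$ errs by at most $\varepsilon$. Symmetrically, for $x>1/\varepsilon$, a vector optimal at $1/\varepsilon$ errs by at most $\varepsilon x$. It suffices to take $n$ of the stated order. ∎

## 5 A Cantor Staircase

Fix $\gamma\in(0,1/2)$. Let $\mathcal C_\gamma\subset[0,1]$ be the symmetric Cantor set made of two copies of itself scaled by $\gamma$. At stage $l\ge1$ it has $2^{l-1}$ gaps of length $(1-2\gamma)\gamma^{l-1}$. Its Cantor function $c_\gamma$ is continuous and nondecreasing, and its values on these gaps are the odd multiples of $2^{-l}$. The dimension of $\mathcal C_\gamma$ is $\log2/\log(1/\gamma)$, and $c_\gamma$ is Hölder with this exponent.

We build a MEMDP $M^\gamma$ in which three states iterate the tent map $\Lambda(u)=|2u-1|$, once each time the likelihood ratio is multiplied by a constant. A fourth state adds up the iterates.

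*Parameters.* Put $a=(1+2\gamma)/2$, $b=2\gamma/a$ and $r=a/b$. Then $0<b<a<1$ and $ab=2\gamma$. Choose rationals $1<x_0<x_1<r$. Let $I=[x_0,x_1]$ and $u(x)=(x-x_0)/(x_1-x_0)$.

Let $\varphi_2,\varphi_3$ be the continuous functions that vanish outside $[1,r]$, have breakpoints only in $\{1,x_0,x_1,r\}$, and satisfy $\varphi_2=u$ and $\varphi_3=1$ on $I$. Let $\varphi_1=0$, and put
$$G_j(x)=\mu\Big(\varphi_j(x)+L\Big(1+x+\sum_{\xi\in\{1,x_0,x_1,r\}}\max(\xi,x)\Big)\Big),\qquad j=1,2,3.$$
Take a large integer $L$ and then a small rational $\mu>0$. Each $G_j$ is then convex, and is the maximum of five functions $c_0+c_1x$ with $c_0,c_1\in(0,1-a)$.

*Transitions.* The states are $s_0,s_1,s_2,s_3,o_1,o_2,o_3$ and two sinks $\top,\bot$. The objective is to reach $\top$.

- State $s_0$ loops with probability $a$ in $M_1$ and $b$ in $M_2$. It moves to $s_1$ with probability $c=(1-a)/2$ in both, and otherwise to $\bot$.
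- For $j=1,2,3$, every action of $s_j$ leads to $o_j$ with probability $1-b$ in $M_1$ and $1-a$ in $M_2$. The remaining probability is spread over $(s_1,s_2,s_3)$. The proportions are $(\frac14,\frac12,\frac14)$ at $s_1$ and $(0,\frac12,\frac12)$ at $s_3$. State $s_2$ has two actions, with proportions $(0,1,0)$ and $(\frac12,0,\frac12)$.
- State $o_j$ has an action for each piece $c_0+c_1x$ of $G_j$. It leads to $\top$ with probability $c_1/(1-b)$ in $M_1$ and $c_0/(1-a)$ in $M_2$, and otherwise to $\bot$.

Write $f_j$ for $f_{s_j}$.

**Lemma 9.** *On $I$, the function $f_0$ is the sum of an affine function and a positive multiple of $\sum_{m\ge0}(\gamma/2)^m\Lambda^m(u(x))$.*

*Proof.* The move to $o_j$ contributes $V_{o_j}((1-b)x,1-a)=G_j(x)$. The one-step optimality equations are therefore
$$\begin{aligned}
f_0(x)&=c\,f_1(x)+b\,f_0(rx),\\
f_1(x)&=G_1(x)+a\,\big[\tfrac14f_1+\tfrac12f_2+\tfrac14f_3\big](x/r),\\
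f_2(x)&=G_2(x)+a\,\max\big[f_2,\tfrac12f_1+\tfrac12f_3\big](x/r),\\
f_3(x)&=G_3(x)+a\,\big[\tfrac12f_2+\tfrac12f_3\big](x/r).
\end{aligned}$$
With $\Delta_j=f_j-f_1$, the last three become
$$\begin{aligned}
f_1(x)&=G_1(x)+a\,\big[f_1+\tfrac12\Delta_2+\tfrac14\Delta_3\big](x/r),\\
\Delta_2(x)&=\mu\varphi_2(x)+\tfrac a4\,|2\Delta_2-\Delta_3|(x/r),\\
\Delta_3(x)&=\mu\varphi_3(x)+\tfrac a4\,\Delta_3(x/r).
\end{aligned}$$

On $(0,1]$ the $\varphi_j$ vanish and the $\Delta_j$ are bounded. Taking suprema shows first $\Delta_3=0$ and then $\Delta_2=0$ there. Hence $f_1(x)=\sum_na^nG_1(x/r^n)$ is affine on $(0,1]$.

The $\varphi_j$ also vanish on $r^nI$ for $n\ge1$. Induction on $n\ge0$ gives, for $x\in I$,
$$\Delta_3(r^nx)=\mu(a/4)^n,\qquad\Delta_2(r^nx)=\mu(a/4)^n\Lambda^n(u(x)).$$
Since $G_1$ is affine on each $r^nI$, a second induction gives
$$f_1(r^nx)=\text{affine}+\frac\mu2\,a^n\sum_{m<n}4^{-m}\Lambda^m(u(x)).$$

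Finally $f_0(x)=c\sum_nb^nf_1(r^nx)$, because $b^nf_0(r^nx)\le b^n+a^nx\to0$. Exchanging the two sums, the coefficient of $\Lambda^m$ is $\frac{c\mu}2\cdot\frac{ab}{1-ab}\,(ab/4)^m$, and $ab/4=\gamma/2$. ∎

**Theorem 10.** *For every $\gamma\in(0,1/2)$, the nine-state MEMDP $M^\gamma$ has an interval $K$ of thresholds on which $-g_{s_0}'$ equals $c_\gamma$, up to increasing affine changes of both variables. Consequently:*

1. *the bends in $K$ have dimension $\log2/\log(1/\gamma)$, and $g'_{s_0}$ is nonconstant and Hölder with this exponent on $K$;*
2. *every $\varepsilon$-Pareto set has $\Omega(\varepsilon^{-\log2/\log(2/\gamma)})$ elements.*

*The two environments have the same supports, and the probabilities are rational if $\gamma$ is.*

*Proof.* For $m\ge1$, the slope of $\Lambda^m$ jumps by $2^{m+1}$ at odd multiples of $2^{-m}$, and by $-2^{m+1}$ at even multiples in $(0,1)$. Since $2\gamma<1$, the second derivatives of the terms in Lemma 9 are summable in total variation. So the second derivative of the series is purely atomic. At an odd multiple of $2^{-l}$ its mass is
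$$2\gamma^l-\sum_{m>l}2\gamma^m=2\gamma^l\,\frac{1-2\gamma}{1-\gamma}.$$

Thus, inside $I$, the measure $f_0''$ consists of one atom of mass $C\gamma^l$ at each point where $u$ is an odd multiple of $2^{-l}$, for a constant $C>0$. These masses are proportional to the gaps of $\mathcal C_\gamma$, and come in the same order.

Let $K$ be the interval from $f_0'(x_0+)$ to $f_0'(x_1-)$, rescaled to $[0,1]$. The subdifferentials at the atoms are then exactly the closed gaps of $\mathcal C_\gamma$. On $\partial f_0(x)$ the slope of $g_{s_0}$ is $-x$. Hence $-g'_{s_0}=x_0+(x_1-x_0)c_\gamma$ on the gaps, and by monotonicity and continuity throughout the interior of $K$. This gives (1).

For (2), consider the $2^{l-1}$ disjoint open intervals of radius $2^{-l}|I|$ centred at the atoms of level $l$. On each, the second difference of $f_0$ is at least $C|I|(\gamma/2)^l$. If $Y$ is an $\varepsilon$-Pareto set, then $\max_{y\in Y}(xy_1+y_2)$ is within $(1+r)\varepsilon$ of $f_0$ on $I$. When $\varepsilon$ is below a fixed multiple of $(\gamma/2)^l$, this maximum must have a breakpoint in each interval. So $Y$ has at least $2^{l-1}$ elements. ∎

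For $\gamma=1/3$ we get $a=5/6$, $b=4/5$ and the classical Cantor function. As $\gamma\to1/2$, the dimension tends to $1$ and the exponent in (2) tends to $1/2$. Thus a curved arc can have a slope of any Hölder exponent below $1$, but never a Lipschitz slope.

## 6 Several Environments

### 6.1 The General Case

With three or more environments, a term of (2) may still carry much curvature. It is, however, exponentially close to a function with one environment fewer.

**Theorem 11.** *In every MEMDP with a parity objective, the restriction of $V_s$ to any segment of $[0,\infty)^k$ has zero second derivative almost everywhere. In particular, there is no open set on which $g_s$ is $C^2$ with nonsingular Hessian.*

*Proof.* Call a convex $h$ on $[0,1]$ *$(n,\eta)$-straight* if some union $U$ of at most $n$ disjoint open intervals has $|U|\ge1-\eta$ and $h''(U)\le\eta$. We prove the following claim by induction on $k$.

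*There is $c\ge1$ such that, for all small $\eta$, all $s$ and all affine maps $\lambda:[0,1]\to[0,1]^k$, the function $V_s(\lambda(\cdot))$ is $(\exp(\log^c(1/\eta)),\eta)$-straight.*

The claim implies that the absolutely continuous part of the second derivative is zero. It is trivial for $k=1$.

For the step, let $c$ work for all MEMDPs obtained by deleting one environment. Put
$$N=\lceil\log^{c+1}(1/\eta)\rceil,\qquad\eta'=\frac{\eta}{2J_N},\qquad n=\exp(\log^c(1/\eta')),\qquad\xi=\rho^{N/2}.$$
Since $\log n=o(N)$, we have $4n\xi\le\eta'$ for small $\eta$.

Consider a term $H(x)=V_t(\zeta\circ\lambda(x))$ of (2). Some coordinate of $\zeta$ is at most $\rho^N=\xi^2$. Setting it to zero gives a function $\tilde H$ with $|H-\tilde H|\le\xi^2$, which is $(n,\eta')$-straight by induction. Comparing difference quotients over the two end pieces of length $\xi$ gives
$$H''((a+\xi,b-\xi))\le\tilde H''((a,b))+4\xi .$$
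Shrinking the $n$ intervals in this way shows that $H$ is $(n,2\eta')$-straight.

Intersecting the sets $U$ of all terms shows that the sum of the terms is $(J_Nn,\eta)$-straight. Lemma 4 with $\psi=1$, applied on each interval, shows that $V_s(\lambda(\cdot))$ is $(P_NJ_Nn,\eta)$-straight. As $\log(P_NJ_Nn)$ is bounded by a polynomial in $\log(1/\eta)$, the claim follows.

If $g_s$ were $C^2$ with nonsingular Hessian on an open set, then so would be its dual $f_s$. This contradicts the first assertion. ∎

### 6.2 Almost-Everywhere Flatness

Theorem 11 does not exclude surfaces that curve in some directions only, such as cones. We exclude them under the following assumption.

**Assumption 12.** *Let $D$ be an end-component of $M_i$ on which $\delta_i=\delta_j$ for some $j\ne i$. If all edges of $D$ in $M_i$ have positive probability in $M_l$, then $D$ is an end-component of $M_l$.*

The assumption always holds for $k=2$. It holds when all environments have the same supports. It also holds when all end-components are common absorbing states, as in discounted models. It is preserved by deleting environments.

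**Definition 13.** A convex function on $(0,\infty)^k$ is *tame* if, for every compact convex $K\subset(0,\infty)^k$ and every $\varepsilon>0$, it coincides on $K$ with a finite expression
$$\max_\tau\Big[\ell_\tau+\sum_jw_{\tau j}G_j\Big].\tag{3}$$
Here the $\ell_\tau$ are affine, $w_{\tau j}\in[0,1]$, and the $G_j$ are convex functions on $\mathbb R^k$ whose Lipschitz constants sum to at most $\varepsilon$.

Tameness is preserved by nonnegative linear combinations, by positive rescaling of coordinates, and by adding unused coordinates. To prove tameness it suffices to obtain (3) with tame functions in place of the $\ell_\tau$, since their own representations can be substituted.

**Lemma 14.** *Under Assumption 12, every $V_s$ is tame.*

*Proof.* We use induction on $k$. For $k=1$ the function is linear.

Call $t$ a *learning state* if it lies in a set $D$ that is an end-component of every environment and contains a distinguishing pair $e$. Group the environments according to $\delta_i(e)$. As in the double end-components of [15], we can play uniformly in $D$, sample $e$ as often as we like, and return to $t$. This identifies the group with arbitrarily small error. Hence $V_t(\lambda)=\sum_BV_t(\mathbf 1_B\circ\lambda)$, summed over the groups $B$, and $V_t$ is tame by induction.

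For distinguishing $e$, call the edge $(e,t)$ *open* if $\delta(e,t)$ has no zero coordinate and $t$ is not a learning state. The terms of (1) for all other edges are tame by induction. Unfold (1) $N$ times along open edges only, as in Lemma 3. This gives (2) with tame functions in place of the $\ell_\tau$, and with the sum restricted to types produced by open edges.

We show that, in each remaining vector $\zeta$, all coordinates but one are exponentially small. Fix $i\ne j$, put $p_0=1$, and define
$$p_{N+1}(s)=\max_\pi\sum_eq_\pi(s,e)\sum_{t:\,(e,t)\text{ open}}\sqrt{\delta_i(e,t)\,\delta_j(e,t)}\;p_N(t).$$
By induction on $N$, $\sum_{(t,z)}w_\tau(t,z)\sqrt{z_iz_j}\le p_N(s)$ for every plan. So $\sqrt{\zeta_i\zeta_j}\le p_N(s)$.

The sequence $p_N$ is nonincreasing, so the sets $\{s:p_N(s)=1\}$ stabilise at some $S_\infty$. Suppose $S_\infty\ne\emptyset$. From each of its states, some $\pi$ almost surely plays a distinguishing pair. Moreover, that pair $e$ has $\delta_i(e)=\delta_j(e)$, and all its edges in $M_i$ are open and lead to $S_\infty$.

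Concatenate these strategies in $M_i$. The pairs played infinitely often almost surely form an end-component $D$ containing a distinguishing pair. On $D$ we have $\delta_i=\delta_j$, and all edges of $D$ in $M_i$ are possible in every environment. By Assumption 12, the states of $D$ are learning states. This contradicts openness.

Thus $\max_sp_{N_0}(s)<1$ for some $N_0$. The recursion is monotone and homogeneous, so $p_N=O(\rho_1^N)$ for some $\rho_1<1$, which can be chosen to serve all $i\ne j$.

If $\zeta_i$ is a largest coordinate of $\zeta$, then $\zeta_j\le\sqrt{\zeta_i\zeta_j}=O(\rho_1^N)$ for $j\ne i$. The convex function
$$G(\lambda)=V_t(\zeta\circ\lambda)-\zeta_i\lambda_iv_i(t)$$
therefore lies between $0$ and $O(\rho_1^N)\|\lambda\|$. Its subgradients on $K$ have norm $O(\rho_1^N)$, with a constant depending on $K$. The supremum of its tangents at points of $K$ extends it from $K$ to $\mathbb R^k$ with this Lipschitz constant. Move the linear parts into the $\ell_\tau$. The Lipschitz constants of the remaining terms sum to $O(J_N\rho_1^N)$, which tends to $0$. ∎

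The rest of the proof is geometric. Let $h$ be convex on an open box $\Omega\subset\mathbb R^d$. Almost every $y$ belongs to at most one set $\partial h(x)$, and $\mathrm{MA}_h(B)=|\partial h(B)|$ defines a Borel measure on $\Omega$, the *Monge–Ampère measure* [11, §1.1]. The map $x\mapsto\partial h(x)$ is upper semicontinuous, hence Borel for the Hausdorff metric. The centroid of $\partial h(x)$ is also a Borel function of $x$.

**Lemma 15.** *Let $h,h_1$ be convex on $\Omega$, let $B\subseteq\Omega$ be Borel, and let $q(x)\in\partial h_1(x)$ be a Borel selection. Every measurable set containing $\bigcup_{x\in B}(\partial h(x)+q(x))$ has measure at least $\mathrm{MA}_h(B)$. In particular, $\mathrm{MA}_{h+h_1}\ge\mathrm{MA}_h$.*

*Proof.* For almost every $y\in\partial h(B)$, there is a unique $\xi(y)$ with $y\in\partial h(\xi(y))$. It is the unique maximiser of $x\cdot y-h(x)$. By Lusin's theorem, it suffices to consider a compact set $Y$ of such points on which $\xi$ and $q(\xi(\cdot))$ are continuous. We must show that $\Psi(y)=y+q(\xi(y))$ satisfies $|\Psi(Y)|\ge|Y|$.

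Take a dense sequence $(y_l)$ in $Y$. Let $\xi_n(y)$ be the first maximiser of $x\cdot y-h(x)$ among $\xi(y_1),\dots,\xi(y_n)$, and put $\Psi_n(y)=y+q(\xi_n(y))$. This map is a piecewise translation.

Outside finitely many hyperplanes, $x=\xi_n(y)\ne x'=\xi_n(y')$ implies $(x-x')\cdot(y-y')>0$. Also $(x-x')\cdot(q(x)-q(x'))\ge0$, by convexity of $h_1$. So $\Psi_n$ is injective outside these hyperplanes, and $|\Psi_n(Y)|=|Y|$.

Moreover, $\Psi_n\to\Psi$ uniformly. Indeed, suppose that along a subsequence $y^n\to y$ and $\xi_n(y^n)=\xi(y_{l_n})$ with $y_{l_n}\to y'$. By density and continuity, $\xi(y')$ maximises $x\cdot y-h(x)$, so $\xi(y')=\xi(y)$. Hence $q(\xi_n(y^n))$ and $q(\xi(y^n))$ have the same limit. Compactness gives uniform convergence.

Every neighbourhood of the compact set $\Psi(Y)$ thus contains some $\Psi_n(Y)$, which proves $|\Psi(Y)|\ge|Y|$. The last assertion follows by taking $q(x)$ to be the centroid of $\partial h_1(x)$. ∎

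The next lemma rests on a count. A face of dimension less than $d$ needs only $O(\varepsilon^{-(d-1)})$ copies scaled by $\varepsilon$ to cover its middle part, while tameness bounds the relevant volume by $O(\varepsilon^d)$.

**Lemma 16.** *Suppose $k\ge2$ and $V_s$ is tame. Let $E$ be the set of $x\in(0,\infty)^d$ at which $\partial f_s(x)$ has empty interior. Then $|\partial f_s(E)|=0$.*

*Proof.* The complement of $E$ is countable, so $E$ is Borel. Write $f=f_s$. Fix a bounded open box $\Omega$ with closure in $(0,\infty)^d$, and fix $\varepsilon\in(0,1/2)$.

On $\Omega$, (3) gives $f=\max_\tau f_\tau$ together with an $\varepsilon$-Lipschitz convex function $R=\sum_jG_j$. For a probability vector $p$, write $f_p=\sum_\tau p_\tau f_\tau$. Then $R-(1-\varepsilon)f_p$ is convex.

Let $x\in E\cap\Omega$, let $F=\partial f(x)$, and let $c$ be the centroid of $F$. The symmetric set $Z=(F-c)\cap(c-F)$ satisfies $F-c\subseteq dZ$, by the classical centroid inequality [3]. Since $\dim F\le d-1$, comparing volumes shows that $F$ has an $\varepsilon/2$-net, in the norm with unit ball $Z$, of at most
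$$n=\big\lfloor(1+4d/\varepsilon)^{d-1}\big\rfloor$$
points.

The set $F$ is the union of the $\partial f_p(x)$, over all $p$ supported on the branches that attain the maximum at $x$. Perturbing the net, we get rational vectors $p^1,\dots,p^n$ and points $u_l\in\partial f_{p^l}(x)\subseteq F$ that form an $\varepsilon$-net of $F$. We claim that
$$\tfrac12(F+c)\subseteq\bigcup_{l\le n}\partial\big(\varepsilon f+(1-\varepsilon)f_{p^l}\big)(x).\tag{4}$$
For $y$ in the left side, the point $u=(y-\varepsilon c)/(1-\varepsilon)$ lies in $F$. Choose $l$ with $u-u_l\in\varepsilon Z$. Then
$$y=\varepsilon\Big(c+(1-\varepsilon)\frac{u-u_l}{\varepsilon}\Big)+(1-\varepsilon)u_l\in\varepsilon F+(1-\varepsilon)u_l,$$
which proves (4).

There are countably many tuples $(p^1,\dots,p^n)$. For each, (4) is a Borel condition on $x$. So we can partition $E\cap\Omega$ into countably many Borel sets $B$, on each of which one tuple works. Apply Lemma 15 twice, first with $h_1=f$ and the centroid selection, then with $h_1=R-(1-\varepsilon)f_{p^l}$. This gives
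$$2^{-d}\,\mathrm{MA}_f(B)\le\sum_{l\le n}\mathrm{MA}_{\varepsilon f+(1-\varepsilon)f_{p^l}}(B)\le n\,\mathrm{MA}_{\varepsilon f+R}(B).$$
All subgradients of $\varepsilon f+R$ lie in $[-\varepsilon,2\varepsilon]^d$. Summing over $B$, we obtain $\mathrm{MA}_f(E\cap\Omega)\le2^dn(3\varepsilon)^d=O(\varepsilon)$. Let $\varepsilon\to0$, and cover $(0,\infty)^d$ by countably many boxes. ∎

**Theorem 17.** *Let $M$ be a MEMDP with $k\ge2$ environments and a parity objective, satisfying Assumption 12. For every state $s$, almost every threshold vector in the domain of $g_s$ is flat.*

*Proof.* For nonempty $I\subseteq\{1,\dots,d\}$, let $f^I$ be the dual function of the MEMDP with environments $I\cup\{k\}$. By Lemmas 14 and 16, there is a countable set $X_I$ such that the subdifferentials of $f^I$ at points of $(0,\infty)^I\setminus X_I$ form a null set $N_I\subset\mathbb R^I$.

By Fubini's theorem, almost every $\alpha$ in the domain of $g_s$ is interior and has $\alpha_I\notin N_I$ for all $I$. Let $-x$ be a supergradient of $g_s$ at such an $\alpha$. Then $x\ge0$. If $x\neq0$ and $I$ is its support, then $\alpha_I\in\partial f^I(x_I)$, so $x_I\in X_I$.

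Thus almost every $\alpha$ has a supergradient in one fixed countable set. The thresholds that share a supergradient form a convex set on which $g_s$ is affine. The boundaries of countably many convex sets form a null set, so almost every $\alpha$ is flat. ∎

For $k\ge3$, we do not know whether Assumption 12 can be dropped from Theorem 17, or whether the bends always have dimension less than $k-1$.
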